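\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}

\begin{document}
\begin{frontmatter}

\title{Sharp limits of the Deep Galerkin loss for the non-separable Mean Field Game of traffic flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what a small Deep Galerkin loss implies for the non-separable traffic flow game on which Assouli and Missaoui test their method. We consider a ring road, zero terminal cost, a smooth initial density and viscosity $\nu\in[0,1]$, with all densities confined to a fixed interval away from vacuum. For every such initial density, there are networks with one hidden layer whose loss is at most $\eps$ and whose error is at least $c\min\{1,\sqrt{\eps/\nu}\}$. Conversely, a loss of size $o(\nu)$ forces convergence on every time horizon. Before the shock time, the lower bound is sharp up to a constant if the terminal mismatch is measured in the sup norm. For tolerances much larger than $\nu$, and in particular for $\nu=0$, we find all limits of the density when the value function converges uniformly to the true one. They are exactly the flows whose density and flux lie in the convex hull of the fundamental diagram. For $\nu=0$, no $L^q$ norm of the residuals with $q<\infty$ controls the error, while the sup norm does so with the sharp exponent $1/2$.
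\end{abstract}

\end{frontmatter}

\section{Introduction}

A Mean Field Game (MFG) describes the equilibrium of a large population through a backward Hamilton--Jacobi--Bellman equation (HJB) for the value $\phi$ and a forward Fokker--Planck equation (FP) for the density $\rho$ \cite{LL}. In models of congestion the Hamiltonian is non-separable: it is not the sum of a function of $\rho$ and a function of $\nabla\phi$. A basic example is the traffic game of Huang, Di, Du and Chen \cite{HDDC}. With viscosity $\nu$ and zero terminal cost, it reads
\begin{equation}\label{mfg}
\left\{
\begin{array}{ll}
\phi_t+\nu\phi_{xx}-H(\rho,\phi_x)=0 & \text{in } E,\\
\rho_t-\nu\rho_{xx}-\big(\rho\,\partial_pH(\rho,\phi_x)\big)_x=0 & \text{in } E,\\
\rho(0,\cdot)=\rho_0,\quad \phi(T,\cdot)=0 & \text{in } \T,
\end{array}\right.
\end{equation}
where $\T=\R/\mathbb Z$ is a ring road, $E=[0,T]\times\T$, and
\[
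H(\rho,p)=\tfrac12p^2-(1-\rho)p .
\]
The equilibrium to be computed is $(\rho^\nu,0)$, where $\rho^\nu$ solves the Lighthill--Whitham--Richards (LWR) equation
\begin{equation}\label{lwr}
\rho_t+f(\rho)_x=\nu\rho_{xx},\qquad f(\rho)=\rho(1-\rho),\qquad \rho(0,\cdot)=\rho_0,
\end{equation}
in the entropy sense if $\nu=0$.

Assouli and Missaoui \cite{AM} adapt the Deep Galerkin Method \cite{SS} to non-separable games, by training two networks on the squared residuals of the two equations. Their Theorem 3.1 shows that the losses can be made arbitrarily small when there is a classical solution. Their Theorem 3.2 states convergence in $L^s$, $s<2$, without a rate, under hypotheses that include linear growth of $H$ in $p$. This leaves out their application, which is the traffic Hamiltonian with $\nu=0$ and $\nu=0.5$. There, the evidence for accuracy is the decay of the losses and the shape of the computed density--flux relation, called the fundamental diagram.

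We ask how far a convergence theorem can be extended to this application. The difficulty is that \eqref{mfg} is not monotone in the sense of Lasry and Lions, so the usual route from residuals to errors is not available.

\medskip
\emph{Contributions.} We consider smooth initial data and approximate densities with values in a fixed interval $[a,b]\subset(0,1]$. We show that a loss $\eps$ is compatible with an error of order $\min\{1,\sqrt{\eps/\nu}\}$, even for uniform traffic. Hence no convergence theorem based on this loss alone can cover $\nu=0$. We prove that $\eps=o(\nu)$ is necessary and sufficient for guaranteed convergence, on every horizon. We also obtain the matching rate before shocks form, with the terminal mismatch measured in the sup norm. For $\eps\gg\nu$, we describe all densities that can be reached while the value converges uniformly to the true one. Finally, for $\nu=0$, we show that among the $L^q$ norms of the residuals only $q=\infty$ controls the error.

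\medskip
\emph{Contents.} Section \ref{s:method} defines the losses and explains the method. Section \ref{s:conv} states the results, and Section \ref{s:related} compares them with earlier work. Section \ref{s:examples} gives examples and Section \ref{s:concl} concludes. The proofs are in the appendices.

\section{Methodology}\label{s:method}

Fix $0<a<b\le1$. A pair $(\rho,\phi)\in C^\infty(E)^2$ is \emph{admissible} if $a\le\rho\le b$. It is a \emph{network pair} if both functions have the form
\[
\sum_{i=1}^n\beta_i\,\sigma\big(\alpha_i\cdot(t,\cos2\pi x,\sin2\pi x)+c_i\big),
\]
with arbitrary width $n$. We write $p=\phi_x$ throughout. The residuals are
\begin{align*}
r_1&=\phi_t+\nu\phi_{xx}+(1-\rho)p-\tfrac12p^2,\\
r_2&=\rho_t-\nu\rho_{xx}+\big(f(\rho)-\rho p\big)_x .
\end{align*}
The sum of the two losses of \cite{AM}, for uniform sampling and up to normalization, is
\[
\Ls=\|r_1\|_{L^2(E)}^2+\|\phi(T)\|_{L^2(\T)}^2+\|r_2\|_{L^2(E)}^2+\|\rho(0)-\rho_0\|_{L^2(\T)}^2 .
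\]
We also use
\[
\Ls^\sharp=\Ls+\|\phi(T)\|_{L^\infty(\T)}^2,\qquad
\Err=\|\rho-\rho^\nu\|_{L^2(E)}+\|\phi\|_{L^2(0,T;H^1(\T))}.
\]
The two losses coincide when the terminal condition is imposed exactly, for instance by a factor $T-t$ in $\phi$.

The lower bounds are built at the level of cumulative vehicle counts. Let $M=\int_\T\rho_0$ and $N_0(x)=\int_0^x\rho_0$. A \emph{count} is a function $N$ with $N(t,x+1)=N(t,x)+M$, and its density is $N_x$. We have $\rho^\nu=N^\nu_x$, where $N^\nu$ is the viscosity solution of
\begin{equation}\label{hj}
N_t+f(N_x)=\nu N_{xx}
\end{equation}
with datum $N_0$. If a count violates \eqref{hj} only in thin layers, the defect can be absorbed into the term $\rho\phi_x$. Then (FP) holds exactly. The price is an (HJB) residual that is bounded, and small outside a set of small measure.

The upper bounds use two tools. The first compares $\rho$ with the density of drivers who ignore $\phi$, in a coordinate that counts vehicles. It controls $\phi_x$. The second is a balance law for $\frac12\rho^2+\rho\phi_x$. This quantity is not convex, but the cross terms from the forward and backward diffusions cancel in it, and the remaining dissipation has a sign.

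\section{Convergence}\label{s:conv}

We always assume (H1) and (H2), and we use (H3) only where it is stated.
\begin{itemize}
\item {\bf (H1):} $\rho_0\in C^\infty(\T)$ and $a<\rho_0<b$.
\item {\bf (H2):} The activation $\sigma$ is smooth, bounded and non-constant.
\item {\bf (H3):} $T<T^*:=1/(2\max\rho_0')$, the shock time of $\rho^0$. For constant $\rho_0$ we have $T^*=\infty$.
\end{itemize}
In the statements, $c,C>0$ depend only on $a,b,T,\rho_0$, and $\eps/0=\infty$.

\begin{theorem}\label{t:lower}
For every $\nu\in[0,1]$ and $\eps\in(0,1]$ there is an admissible network pair with $\Ls\le\Ls^\sharp\le\eps$ and
\[
\|\rho-\rho^\nu\|_{L^1(E)}\ge c\min\big\{1,\sqrt{\eps/\nu}\big\}.
\]
\end{theorem}

See \ref{a:lower} for the proof. The next theorem is the converse.

\begin{theorem}\label{t:upper}
\emph{(i)} Let $\nu\in(0,1]$. Every admissible pair with $\Ls^\sharp\le\nu$ satisfies
\[
\|\phi\|_{L^2(0,T;H^1(\T))}\le C\sqrt{\Ls^\sharp/\nu}.
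\]
Under \emph{(H3)} it also satisfies $\Err\le C\sqrt{\Ls^\sharp/\nu}$.

\emph{(ii)} Let $T$ be arbitrary. Consider a sequence of admissible pairs with viscosities $\nu_n\in(0,1]$ and losses $\Ls_n$. If $\Ls_n/\nu_n\to0$, then $\Err\to0$.
\end{theorem}

See \ref{a:upper}. Since densities are bounded, the two theorems give the following.

\begin{corollary}
Let $\nu_n\in[0,1]$ and $\eps_n\in(0,1]$. The condition $\Ls_n\le\eps_n$ forces $\Err\to0$ for all sequences of admissible network pairs if and only if $\eps_n/\nu_n\to0$. Under \emph{(H3)}, for $1\le s\le2$, $\nu\in[0,1]$ and $\eps\in(0,1]$,
\[
c\min\big\{1,\sqrt{\eps/\nu}\big\}\le\sup_{\Ls^\sharp\le\eps}\|\rho-\rho^\nu\|_{L^s(E)}\le C\min\big\{1,\sqrt{\eps/\nu}\big\},
\]
where the supremum is over admissible network pairs.
\end{corollary}

We now describe what happens above the threshold. The convex hull of the fundamental diagram over $[a,b]$ is
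\[
\mathcal K=\big\{(\rho,F):\ a\le\rho\le b,\ \ (1-a-b)\rho+ab\le F\le f(\rho)\big\}.
\]
Call $\bar\rho\in L^\infty(E)$ a \emph{relaxed flow} if there is a flux $\bar F$ such that $(\bar\rho,\bar F)\in\mathcal K$ a.e.\ and $\bar\rho_t+\bar F_x=0$ weakly, with initial datum $\rho_0$.

\begin{theorem}\label{t:limits}
Let $\eps_n>0$ and $\nu_n\in[0,1]$ satisfy $\eps_n\to0$ and $\nu_n/\eps_n\to0$. The case $\nu_n=0$ is allowed. For $\bar\rho\in L^\infty(E)$, the following are equivalent.
\begin{itemize}
\item[\emph{(i)}] $\bar\rho$ is a relaxed flow.
\item[\emph{(ii)}] There are admissible network pairs $(\rho_n,\phi_n)$ with $\Ls_n\le\eps_n$ for large $n$, such that $\phi_n\to0$ uniformly and $\rho_n\rightharpoonup\bar\rho$ weakly in $L^2(E)$.
\end{itemize}
In \emph{(ii)} one can also arrange that $\Ls_n^\sharp\le\eps_n$, that $r_2$ and $\rho_n(0)-\rho_0$ tend to $0$ uniformly, and that $r_1$ and $\partial_x\phi_n$ tend to $0$ in $L^q(E)$ for every $q<\infty$. If $\bar\rho$ is a weak solution of the inviscid problem \eqref{lwr} with values in $[a,b]$, entropic or not, one can also arrange that $\rho_n\to\bar\rho$ strongly in $L^2(E)$.
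\end{theorem}

See \ref{a:limits}. Thus no finite exponent repairs the deterministic loss. The exponent $\infty$ does. Put
\[
\Ls_\infty=\|r_1\|_{L^\infty(E)}+\|\phi(T)\|_{L^\infty(\T)}+\|r_2\|_{L^1(E)}+\|\rho(0)-\rho_0\|_{L^1(\T)}.
\]

\begin{theorem}\label{t:sup}
Let $\nu=0$ and $\eps\in(0,1]$. Every admissible pair with $\Ls_\infty\le\eps$ satisfies $\Err\le C\sqrt\eps$. Under \emph{(H3)}, some admissible network pair with $\Ls_\infty\le\eps$ satisfies $\|\rho-\rho^0\|_{L^1(E)}\ge c\sqrt\eps$.
\end{theorem}

See \ref{a:sup}.

\begin{remark}
Before they are approximated by networks, all our examples satisfy \emph{(FP)} and the initial condition exactly. Giving these terms more weight therefore does not help. The lower bounds also hold on $\T^d$ for $H=\frac12|p|^2-(1-\rho)p_1$ and data depending on $x_1$, by taking functions of $(t,x_1)$.
\end{remark}

\section{Related Works}\label{s:related}

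{\bf Residual bounds for MFGs:} Smears and Wells \cite{SW} prove that error and residual are equivalent for time-dependent games with a separable Lipschitz Hamiltonian and monotone couplings. Their viscosity is fixed and positive, and their constants depend on it. System \eqref{mfg} is neither separable nor monotone. We know of no earlier result for it that gives the dependence of the error on both the loss and the viscosity.

\medskip
{\bf Controlled conservation laws:} The closest work is that of Bellettini, Bertini, Mariani and Novaga \cite{BBMN}, motivated by the large deviation theory of Jensen and Varadhan. They add a free control to the flux of a viscous conservation law and charge its weighted squared $L^2$ norm. They show that vanishing cost leads to measure-valued solutions, and that cost $o(\nu)$ is the sharp condition for selecting the entropy solution. This two-level picture, including the role of the convex hull, is theirs.

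Here the control is $\phi_x$, and the loss does not charge it directly. Inserting our bound on $\phi_x$ into their criterion would require $\Ls^\sharp=o(\nu^2)$. The threshold $o(\nu)$ comes from the balance law of the coupled system. In the other direction, a cheap control need not have a small (HJB) residual, because $\phi_t$ must also be small.

\medskip
{\bf Residual losses for single equations:} Wang, Li, He and Wang \cite{WLHW} show that the $L^2$ loss is unstable for viscous HJB equations in high dimension, and propose an $L^\infty$ loss. For first-order Hamilton--Jacobi equations, a small residual does not exclude almost-everywhere solutions with inadmissible kinks \cite{ETO,Jim}. Scalar conservation laws behave differently. The strong $L^1$ residual of a smooth function controls its error, by $L^1$ contraction, but the residual remains large near shocks \cite{CG}. Theorem \ref{t:limits} shows that the coupling in \eqref{mfg} reverses both properties.

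\medskip
{\bf Techniques:} The pyramids in \ref{a:limits} are a standard device for differential inclusions \cite{DM}. In \ref{a:upper}, the duality computation follows \cite{LL}, and inequality \eqref{hwi} is modelled on the HWI inequality of Otto and Villani \cite{OV}. Entropies for one-dimensional games written as systems of conservation laws appear in \cite{GNS}. We also use the relative entropy method of Dafermos and DiPerna, compensated compactness of Murat and Tartar (see \cite{Daf} for both), and the single-entropy theorem of Panov \cite{Pan} and De Lellis, Otto and Westdickenberg \cite{DOW}.

\section{Examples}\label{s:examples}

\subsection{Comparison with a separable game}
Take $H=\frac12p^2-\rho$, with a smooth equilibrium $(\rho^*,\phi^*)$. Let $(\rho,\phi)$ satisfy (FP) and the initial and terminal conditions exactly. The Lasry--Lions identity reads
\[
\iint_E\Big[(\rho-\rho^*)^2+\frac{\rho+\rho^*}{2}(\phi_x-\phi^*_x)^2\Big]=\iint_E(\rho-\rho^*)\,r_1 .
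\]
Hence $\|\rho-\rho^*\|_{L^2(E)}\le\sqrt{\Ls}$ for all $\nu\ge0$. For $\nu>0$, the smooth examples behind Theorem \ref{t:lower} satisfy the same exact constraints, and yet they lose a factor $\nu^{-1/2}$ when $\Ls\le\nu$.

\subsection{Application (Traffic Flow)}
Let $\nu=0$. The computed flux is $\rho(1-\rho-\phi_x)=f(\rho)-\rho\phi_x$. Along the sequences of Theorem \ref{t:limits}, it approaches the exact fundamental diagram in every $L^q$ with $q<\infty$. So the following two limits pass both the loss test and, in this sense, the diagram test.

\emph{A jam that never dissolves.} If $a+b=1$, then $\bar\rho(t,x)=\rho_0(x)$ is a relaxed flow, with $\bar F=ab$. Networks with vanishing loss can thus converge weakly to a frozen copy of the initial profile.

\emph{A jam with no cause.} Let $\rho_0=\frac12$, so that the true solution is constant. Take $A>0$ with $AT\le\frac12$ and $\frac12\pm A\in[a,b]$. For $|x|\le\frac12$, set
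\[
\bar\rho(t,x)=\tfrac12+A\,\mathbf 1_{\{-At<x<0\}}-A\,\mathbf 1_{\{0<x<At\}} .
\]
The three jumps satisfy the Rankine--Hugoniot condition. Hence this growing queue is a strong limit of networks with vanishing loss.

\section{Conclusion}\label{s:concl}
For admissible approximations of the traffic game on a ring road:
\begin{itemize}
\item A tolerance on the loss guarantees convergence exactly when it is $o(\nu)$.
\item Before the shock time, the worst density error at $\Ls^\sharp\le\eps$ has order $\min\{1,\sqrt{\eps/\nu}\}$.
\item Without viscosity, every relaxed flow is a limit of networks with vanishing loss, and the sup norm restores control of the error.
\end{itemize}
We have not determined the sharp rate for the density after the shock time, nor the sharp rate with $\Ls$ in place of $\Ls^\sharp$. Our results concern what the value of the loss certifies. They do not say which networks a given optimizer finds.

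\appendix

\section{Proof of Theorem \ref{t:lower}}\label{a:lower}

In the appendices, $\int$ denotes integration over $\T$ unless limits are shown, $\iint$ denotes integration over $E$, and $\|\cdot\|$ is the norm of $L^2(E)$.

We use standard facts about \eqref{lwr} and \eqref{hj}; see \cite{Daf}. We have $\min\rho_0\le\rho^\nu\le\max\rho_0$. As $\nu\to0$, $\rho^\nu\to\rho^0$ in $L^2(E)$ and $N^\nu\to N^0$ uniformly. The function $w=\rho^\nu_x$ solves $w_t+f'(\rho^\nu)w_x-\nu w_{xx}=2w^2$. Hence $\rho^\nu_x\ge\min\rho_0'$, and this passes to $\nu=0$ in distributions. On $[0,t_0]$ with $t_0<T^*$, the maximum principle bounds $w$, and then all higher derivatives, uniformly in $\nu\in[0,1]$. By comparison, $|N^\nu-N^0|\le C\nu$ there. Fix such a $t_0\in(0,T]$, to be decreased below.

By \cite[Theorem 3]{Hor} and (H2), networks with one hidden layer approximate smooth functions in $C^2$ on compact subsets of $\R^3$. The map $(t,x)\mapsto(t,\cos2\pi x,\sin2\pi x)$ embeds $E$ in $\R^3$. After moving $\rho$ slightly towards $(a+b)/2$, we see that every admissible pair is a $C^2$ limit of admissible network pairs. All losses and errors are continuous in $C^2$. It therefore suffices to construct smooth pairs with loss at most $\eps/2$.

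\subsection*{From counts to pairs}

For every admissible pair,
\begin{equation}\label{crude}
|r_1|\le|\phi_t|+\nu|\phi_{xx}|+|\phi_x|+\phi_x^2 .
\end{equation}

\begin{lemma}\label{l:pair}
Let $N$ be a smooth count with $\rho=N_x\in[a,b]$ and $\int|\rho_t|\le K$ at all times. Put
\[
G=\frac{N_t+f(N_x)-\nu N_{xx}}{\rho},\qquad g(t)=\frac{\int G}{\int\rho^{-1}},
\]
and define $\phi$ by $\phi_x=G-g/\rho$ and $\int\phi=0$. Then $r_2=0$. At a given time, take any $v\in C^1(\T)$ with $|v|\le K$, and set $\Gamma=\int\big(|G|+|G_t+(vG)_x|\big)$. At that time, with $C=C(a,K)$,
\[
|\phi|\le C\!\int\!|G|,\qquad |\phi_t|+|\phi_x|\le C(|G|+\Gamma),\qquad |\phi_{xx}|\le|G_x|+C|\rho_x|\!\int\!|G| .
\]
\end{lemma}

\begin{proof}
The choice of $g$ makes $\phi$ periodic. Differentiating $\rho\phi_x=N_t+f(N_x)-\nu N_{xx}-g$ in $x$ gives $r_2=0$. Since $|g|\le\int|G|$, only the bound on $\phi_t$ needs an argument. We have $|\int G_t|\le\Gamma$, so $|g'|\le C\Gamma$. Therefore
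\[
(\phi_t+vG)_x=G_t+(vG)_x-(g/\rho)_t
\]
has $L^1(\T)$ norm at most $C\Gamma$. The mean of $\phi_t+vG$ is at most $K\Gamma$ in absolute value. Hence $|\phi_t+vG|\le C\Gamma$.
\end{proof}

The first construction handles very small losses.

\begin{lemma}\label{l:wave}
There is $\alpha_0>0$ with the following property. Suppose that $\nu>0$ or that \emph{(H3)} holds. Let $k\ge1$ be an integer with $\nu k^2\le1$, and let $0<\alpha\le\alpha_0k^{-2}$. Then there is an admissible pair with $r_2=0$, $\rho(0)=\rho_0$, $\phi(T)=0$, and
\[
|r_1|\le C\alpha,\qquad \|\rho-\rho^\nu\|_{L^1(E)}\ge c\,\alpha k .
\]
\end{lemma}

\begin{proof}
On $[0,t_0]$, let $Y_t+f'(\rho^\nu)Y_x=0$ and $Y(0,x)=x$. Then $Y(t,\cdot)$ is a diffeomorphism of $\T$, with derivatives bounded uniformly in $\nu$. Fix a non-zero $\chi\in C_c^\infty(0,t_0)$ with $\chi\ge0$. Set
\[
N=N^\nu+n,\qquad n=\alpha\chi(t)\sin(2\pi kY).
\]
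This count is smooth on $[0,T]$. For small $\alpha_0$ we have $\rho\in[a,b]$, and $|\rho_t|+|\rho_x|\le C$ on $[0,t_0]$. Moreover,
\[
\rho G=\alpha\chi'\sin(2\pi kY)-n_x^2-\nu n_{xx}.
\]
Since $\alpha k^2\le\alpha_0$ and $\nu k^2\le1$, we can write $G=\mathcal G(t,x,kY)$ with $\|\mathcal G\|_{C^1}\le C\alpha$. For $v=f'(\rho^\nu)$, the operator $\partial_t+v\partial_x$ annihilates $Y$, so $\Gamma\le C\alpha$. Also $\nu|G_x|\le C\nu k\alpha\le C\alpha$. Lemma \ref{l:pair} on $[0,t_0]$ and \eqref{crude} give $|r_1|\le C\alpha$. The function $\phi$ vanishes outside the support of $\chi$, and we extend it by zero. Finally, $\int|n_x|=4\alpha k\chi(t)$.
\end{proof}

\subsection*{Smoothing maxima and minima of solutions}

Let $(N_i)$ be a countable family of distinct continuous functions on $[0,t_1]\times\R$, with $t_1\le T$. Suppose that each bounded subset of $\R^3$ meets only finitely many of their graphs. Let $\Lambda$ be a supremum of minima, each over finitely many variables, and suppose that $\hat N=\Lambda((N_i))$ is finite and continuous. Suppose also that the shift $N_i\mapsto N_i(t,x+1)-M$ permutes the family, and that this permutation preserves $\Lambda$.

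Take independent random variables $\xi_i$ with a fixed smooth even density supported in $[-1,1]$. For $h>0$, define
\[
N=\mathbb E\,\Lambda\big((N_i+h\xi_i)\big),\qquad I(t,x)=\{i:\ |N_i(t,x)-\hat N(t,x)|\le3h\}.
\]
Then $N$ is a count and $|N-\hat N|\le h$. Write $\rho_i=\partial_xN_i$.

\begin{lemma}\label{l:layers}
Let $0<A\le1$ and $\nu\le h\le A^2$. Assume the following, where \emph{(a)} and \emph{(b)} are required at each point $(t,x)$.
\begin{itemize}
\item[\emph{(a)}] $\#I\le K$. For $i\in I$, the function $N_i$ is a smooth solution of \eqref{hj} near the point, with $\rho_i\in[a,b]$ and $|\nabla_{t,x}\rho_i|\le K$ at the point.
\item[\emph{(b)}] For distinct $i,j\in I$, we have $|\rho_i-\rho_j|\ge A/K$, and the derivatives of $\rho_i-\rho_j$ of orders $0,1,2$ are bounded by $KA$.
\item[\emph{(c)}] Each time slice of $\Sigma=\{\#I\ge2\}$ has measure at most $Kh/A^2$ in $\T$. The set $B$ of times at which $\#I\ge3$ somewhere has measure at most $Kh/A^2$.
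\end{itemize}
Then $N$ is smooth, and $\rho=N_x$ is at each point a convex combination of the $\rho_i$, $i\in I$. The functions of Lemma \ref{l:pair} satisfy $|\phi|\le Ch$, $|\phi_{xx}|\le CA^3/h$ and
\begin{equation}\label{layer}
|G|+|\phi_t|+|\phi_x|+\nu|\phi_{xx}|\le C\big(h+A^2\mathbf 1_\Sigma+A^2\mathbf 1_B(t)\big),
\end{equation}
with $C=C(a,K)$.
\end{lemma}

\begin{proof}
Truncation to $[\hat N-2h,\hat N+2h]$ commutes with suprema and minima, and does not change $\Lambda((N_i+h\xi_i))$. So, near a given point, the inputs whose indices are not in $I$ may be replaced by $\pm\infty$. Fix $j\in I$. Since $\Lambda$ is monotone and commutes with adding a constant, we have locally
\[
N=N_j+hS(\zeta/h),\qquad \zeta=(N_i-N_j)_{i\in I\setminus\{j\}}.
\]
Here $S$ is a mollified Lipschitz function. Its derivatives of orders $1$ to $3$ are bounded in terms of $K$, and $\partial_iS\ge0$, $\sum_i\partial_iS\le1$. This proves smoothness and the claim about $\rho$. If $\#I=1$, then $N=N_j$ and $G=0$ near the point.

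Each component of $\zeta$ solves
\begin{equation}\label{zeta}
\zeta_t+f'(\rho_j)\zeta_x=\zeta_x^2+\nu\zeta_{xx}.
\end{equation}
It follows that
\[
\rho G=\sum_i\partial_iS\,(\partial_x\zeta_i)^2-(\nabla S\cdot\zeta_x)^2-\frac\nu h\nabla^2S[\zeta_x,\zeta_x].
\]
Thus $G=\mathcal G(t,x,\zeta/h)$, where $\mathcal G$ and its first derivatives are $O(A^2)$. Since $|\zeta_t|+|\zeta_x|\le CA$, we obtain
\[
|G|\le CA^2\mathbf 1_\Sigma,\qquad |G_x|\le C\frac{A^3}{h}\mathbf 1_\Sigma,\qquad |\rho_t|+|\rho_x|\le C+C\frac{A^2}{h}\mathbf 1_\Sigma .
\]
By (c), $\int|G|\le Ch$ and $\int|\rho_t|\le C$. It remains to choose $v$ in Lemma \ref{l:pair}.

If $t\in B$, take $v=f'(\rho)$. By \eqref{zeta}, $\zeta_t+v\zeta_x=O(A^2)$. Hence $|G_t+(vG)_x|\le CA^4h^{-1}\mathbf 1_\Sigma$, and $\Gamma\le CA^2$.

If $t\notin B$, the slice of $\Sigma$ is a locally finite disjoint union of closed sets, on each of which $I$ is a fixed pair. Near each of them $\zeta$ is scalar, and we take
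\[
v=-\zeta_t/\zeta_x=f'(\rho_j)-\zeta_x-\nu\zeta_{xx}/\zeta_x .
\]
By (a) and (b), $|v|+|v_x|\le C$ on the slice. Extend $v$ to $\T$ by a cutoff, keeping $|v|\le C$. Now $\zeta_t+v\zeta_x=0$ on the slice, so $|G_t+(vG)_x|\le CA^2\mathbf 1_\Sigma$ and $\Gamma\le Ch$.

Lemma \ref{l:pair} now gives all the stated bounds.
\end{proof}

\subsection*{A row of small jams}

\begin{lemma}\label{l:jams}
There are $A_0,c_0,C_1>0$ with the following property. If $A\le A_0$, $1/A\in\mathbb N$ and $0<\nu\le c_0A^2$, there is an admissible pair with $r_2=0$, $\rho(0)=\rho_0$, $\phi(T)=0$, and
\[
\Ls^\sharp\le C_1A^2\nu,\qquad\|\rho-\rho^\nu\|_{L^1(E)}\ge cA .
\]
\end{lemma}

\begin{proof}
Take $h=\nu$. For $l\in\mathbb Z$, the Galilean transforms
\[
N_l^\pm(t,x)=N^\nu(t,x\pm2At)\pm A(x-t-lA)+A^2t-4h
\]
solve \eqref{hj}. On $[0,t_0]$, we smooth the function
\[
\hat N=\max\Big\{N^\nu,\ \sup_l\min\{N_l^+,N_l^-\}\Big\}.
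\]
The shift sends $l$ to $l-1/A$, so the required invariance holds. At $t=0$, each minimum is at most $N_0-4h$. Hence $N(0)=N_0$.

Put $y=x-t+2t\rho^\nu(t,x)$. Taylor's formula gives
\begin{equation}\label{taylor}
N_l^\pm-N^\nu=\pm A(y-lA)+\vartheta^\pm A^2t-4h,\qquad \vartheta^\pm=1+O(t),
\end{equation}
and $\partial_x(N_l^\pm-N^\nu)=\pm A(1+O(t))$. Decrease $t_0\le1/12$ so that $y_x$ and these factors $1+O(t)$ lie in $[\frac12,\frac32]$. Let $c_0=t_0/96$.

\emph{Hypotheses of Lemma \ref{l:layers}.} We have $0\le\hat N-N^\nu\le\frac32A^2t_0$. If $N_l^\pm$ has its index in $I$, then \eqref{taylor} gives $|y-lA|\le3At_0+7h/A<A/2$. So only one value of $l$ occurs at each point, and $\#I\le3$. The densities of $N_l^\pm$ are $\rho^\nu(t,x\pm2At)\pm A$. Thus (a) and (b) hold for small $A_0$, with $K$ independent of $A$ and $\nu$.

The difference of any two of $N^\nu,N_l^+,N_l^-$ is monotone in $x$, with slope at least $A/2$ in absolute value. It lies in $[-6h,6h]$ on an interval of length at most $24h/A$. There are $1/A$ values of $l$ per period, so the slices of $\Sigma$ have measure at most $72h/A^2$. If $\#I=3$, adding the two equations \eqref{taylor} gives $A^2t\le20h$. This proves (c).

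\emph{The error.} Let $t\in[t_0/4,t_0/2]$. Where $y=lA$, we have $\hat N-N^\nu\ge A^2t_0/8-4h$. Where $y=(l+\frac12)A$, we have $\hat N=N^\nu$. Summing the variation of $N-N^\nu$ over one period gives
\[
\int|\rho-\rho^\nu|\ge A^{-1}\big(A^2t_0/8-6h\big)\ge At_0/16 .
\]

\emph{Extension to $[0,T]$.} Let $\tau=\nu/A^2\le t_0/96$. Take a smooth $\chi(t)\in[0,1]$, equal to $1$ for $t\le t_0/2$ and to $0$ for $t\ge t_0/2+\tau$, with $|\chi'|\le2/\tau$. Replace $\phi$ by $\chi\phi$. Replace $\rho$ by the smooth solution of the parabolic equation $r_2=0$ for this new $\phi$, with datum $\rho_0$.

The density is unchanged up to time $t_0/2$, when it lies in $[\min\rho_0-A,\max\rho_0+A]$. By the maximum principle, these bounds later deteriorate at most by the factor $\exp(\tau\|\phi_{xx}\|_\infty)\le e^{CA}$. The new pair is therefore admissible for small $A_0$. By \eqref{crude} and \eqref{layer},
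\[
\Ls^\sharp=\|r_1\|^2\le C\Big(\nu^2+A^4\frac{\nu}{A^2}+\frac{\nu^2}{\tau}\Big)\le C_1A^2\nu .\qedhere
\]
\end{proof}

\subsection*{End of the proof}

Let $\nu>0$, and let $K_0$ be a large constant. Suppose first that $\eps>K_0\nu^2$. Let $A$ be the largest reciprocal of an integer with $A\le\min\{1,A_0,\sqrt{\eps/(2C_1\nu)}\}$. Since $\nu<K_0^{-1/2}$ and $\eps/\nu>K_0\nu$, we have $\nu\le c_0A^2$ if $K_0$ is large enough. Lemma \ref{l:jams} gives the result.

If $\eps\le K_0\nu^2$, apply Lemma \ref{l:wave} with $k=\lfloor\nu^{-1/2}\rfloor$ and $\alpha=c'\sqrt\eps$, for a small constant $c'$.

The case $\nu=0$ is deduced from Theorem \ref{t:limits} at the end of \ref{a:limits}. \qed

\section{Proof of Theorem \ref{t:upper}}\label{a:upper}

We may assume throughout that $\Ls\le\nu$.

\subsection*{Step 1. The value function}

Normalize the density by $\tilde\rho=\rho/\int\rho\in[a,1/a]$. Put
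\[
e=-\frac1\rho\int_0^x\Big(r_2-\tilde\rho\int r_2\Big)dx',\qquad \tilde p=p-e .
\]
Then $e$ is periodic, $\int_0^T\|e(t)\|_\infty^2\,dt\le C\Ls$, and
\[
\tilde\rho_t-\nu\tilde\rho_{xx}+\big((1-\rho-\tilde p)\tilde\rho\big)_x=0 .
\]
Let $\mu$ be the positive probability density that solves
\[
\mu_t-\nu\mu_{xx}+\big((1-\rho)\mu\big)_x=0,\qquad\mu(0)=\tilde\rho(0).
\]
Integration by parts gives
\begin{equation}\label{dual}
\frac d{dt}\int\mu\phi=\int\mu\big(r_1+\tfrac12p^2\big),\qquad
\frac d{dt}\int\tilde\rho\phi=\int\tilde\rho\big(r_1-\tfrac12p^2+ep\big).
\end{equation}
Let $J=\Ls+\iint(\mu+\tilde\rho)p^2$. Subtracting the two identities and absorbing the term $\tilde\rho ep$, we obtain
\begin{equation}\label{J}
J\le C\Big(\Ls+\sqrt\Ls\,\|\mu-\tilde\rho\|+\Big|\int(\mu-\tilde\rho)(T)\,\phi(T)\Big|\Big).
\end{equation}
Note also that $\iint\mu\tilde p^2\le CJ$. We claim that
\begin{equation}\label{claim}
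\|\mu-\tilde\rho\|^2+\|(\mu-\tilde\rho)(T)\|_{L^1(\T)}^2\le CJ/\nu .
\end{equation}

To prove this, define a coordinate $y=y(t,x)\in\T$ by
\[
y_x=\tilde\rho,\qquad y_t=\nu\tilde\rho_x-(1-\rho-\tilde p)\tilde\rho .
\]
In the variables $(t,y)$, the operator $\partial_t+(1-\rho)\partial_x+\nu\partial_x^2$ becomes
\[
\partial_t+\tilde\rho\tilde p\,\partial_y+\nu\,\partial_y(\tilde\rho^2\partial_y).
\]
The function $m=\mu/\tilde\rho$ is the density of $\mu\,dx$ with respect to $dy$. In the new variables it therefore solves
\[
m_t+(mw)_y=0,\qquad w=\tilde\rho\tilde p-\nu\tilde\rho^2\,m_y/m,\qquad m(0)=1 .
\]
Hence
\[
\frac d{dt}\int m\log m\,dy=\int wm_y\,dy\le\frac1{2\nu}\int m\tilde p^2\,dy-\frac\nu2\int\tilde\rho^2\frac{m_y^2}m\,dy .
\]
The entropy is non-negative and vanishes initially. It follows that
\begin{equation}\label{ent}
\nu\int m\log m\,dy\Big|_{t=T}+\nu^2\iint\frac{m_y^2}m\,dy\,dt+\iint mw^2\,dy\,dt\le CJ .
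\end{equation}
Pinsker's inequality now bounds the second term of \eqref{claim}.

For the first term, let $\Xi(t,y)=-\int_0^t(mw)(s,y)\,ds$. Then $\Xi_y=m-1$ and $\Xi_t+w\Xi_y=-w$. Thus $\frac d{dt}\int m\Xi^2dy=-2\int m\Xi w\,dy$, which gives
\[
\int m\Xi^2\,dy\le T\iint mw^2\,dy\,dt\le CJ .
\]
Integrating by parts,
\begin{equation}\label{hwi}
\int(m-1)^2dy=-\int\Xi\,m_y\,dy\le\Big(\int m\Xi^2dy\Big)^{1/2}\Big(\int\frac{m_y^2}m\,dy\Big)^{1/2}.
\end{equation}
Integrating in time and using \eqref{ent} proves \eqref{claim}.

From \eqref{J} and \eqref{claim}, $J\le C\Ls+C\sqrt{J\Ls^\sharp/\nu}$. Hence
\begin{equation}\label{Jsharp}
J\le C\Ls^\sharp/\nu .
\end{equation}

We also need a bound in terms of $\Ls$ alone. Let $X(t)=\int\mu^2dx$. Since $|1-\rho|\le1$,
\[
\tfrac12X'\le-\nu\|\mu_x\|_{L^2(\T)}^2+\sqrt X\,\|\mu_x\|_{L^2(\T)} .
\]
Whenever $X'\ge0$, we therefore have $\|\mu_x\|_{L^2(\T)}\le\sqrt X/\nu$. At such times,
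\[
X^2\le\|\mu\|_{L^\infty(\T)}^2\le1+2\sqrt X\,\|\mu_x\|_{L^2(\T)}\le1+2X/\nu .
\]
As $X(0)\le C$, we conclude that $X\le C/\nu$ at all times. So the terminal term in \eqref{J} is at most $C\sqrt{\Ls/\nu}$, and
\begin{equation}\label{Jplain}
J\le C\sqrt{\Ls/\nu}.
\end{equation}

In particular $J\le C$. The second identity in \eqref{dual} gives $|\int\tilde\rho\phi|\le C\sqrt J$ at all times. By Poincar\'e's inequality, $\|\phi\|_{L^2(0,T;H^1(\T))}\le C\sqrt J$. With \eqref{Jsharp} and \eqref{Jplain}, this proves the statements about $\phi$ in (i) and (ii).

\subsection*{Step 2. A balance law}

Let $\kappa$ be either $\rho^\nu$ or the constant $0$, and put $u=\rho-\kappa$. Then
\begin{align*}
u_t+\big((1-2\kappa)u-\kappa p-u^2-up\big)_x&=\nu u_{xx}+r_2,\\
p_t+\big((1-\kappa)p-up-\tfrac12p^2\big)_x&=-\nu p_{xx}+\partial_xr_1 .
\end{align*}
Multiply the first equation by $u+p$, the second by $u$, and add. With $\eta=\frac12u^2+up$, we find
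\begin{equation}\label{bal}
\eta_t+Q_x=\kappa_x\big(2\eta+\tfrac12p^2\big)-\nu u_x^2-u_xr_1+(u+p)r_2,
\end{equation}
where
\[
Q=(1-2\kappa)\eta-\tfrac12\kappa p^2-\tfrac23u^3-2u^2p-up^2-\nu(u+p)u_x+\nu up_x-ur_1 .
\]
Multiplying the second equation by $p$ instead gives
\begin{equation}\label{pen}
\frac d{dt}\int p^2\ge\nu\int p_x^2-\frac2\nu\int(p^2+r_1^2).
\end{equation}
Integrate over $[0,t]$ and average in $t$. This gives $\int p(0)^2\le C(\|p\|^2+\Ls)/\nu$.

Now take $\kappa=\rho^\nu$, and suppose that $|\rho^\nu_x|\le K$ on $E$. The last bound yields
\[
\int\eta(0)\le\Ls+C\sqrt{\Ls/\nu}\,\big(\|p\|^2+\Ls\big)^{1/2}\le C\big(\|p\|^2+\Ls/\nu\big).
\]
Since $u^2\le4\eta+4p^2$, identity \eqref{bal} gives
\[
\frac d{dt}\int\eta\le C_K\int\eta+C_K'\int p^2+\int\Big(\frac{r_1^2}{4\nu}+r_2^2\Big).
\]
Apply Gronwall's lemma, and then use $u^2\le4\eta+4p^2$ again. We get
\begin{equation}\label{rel}
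\|\rho-\rho^\nu\|^2\le C_K''\big(\|p\|^2+\Ls/\nu\big).
\end{equation}
Under (H3), $K$ does not depend on $\nu$. As $\|p\|^2\le CJ$, estimates \eqref{Jsharp} and \eqref{rel} prove (i).

\subsection*{Step 3. Arbitrary horizons}

Suppose that $\Ls_n/\nu_n\to0$. By \eqref{Jplain}, $p_n\to0$ in $L^2(E)$. It suffices to show that every subsequence has a further subsequence along which $\|\rho_n-\rho^{\nu_n}\|\to0$. If $\inf\nu_n>0$, parabolic regularity bounds $\rho^{\nu_n}_x$ uniformly, and \eqref{rel} applies. So assume that $\nu_n\to0$. We drop the index $n$.

Take $\kappa=0$. Test \eqref{bal} and \eqref{pen} with a non-negative $\chi\in C_c^\infty(0,T)$. This shows that $\nu\iint\chi\rho_x^2$ is bounded and that $\nu^2\iint\chi p_x^2\to0$. Let $\psi(\rho)=\frac12\rho^2-\frac23\rho^3$, which is the flux of the entropy $\frac12\rho^2$. On compact subsets of $(0,T)\times\T$, we obtain three facts:
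\begin{itemize}
\item $\eta-\frac12\rho^2\to0$ and $Q-\psi(\rho)\to0$ in $L^1$.
\item The right side of \eqref{bal} is bounded in $L^1$. Its positive part is at most $r_1^2/(4\nu)+|\rho+p|\,|r_2|$, which tends to $0$ in $L^1$.
\item $\rho_t+f(\rho)_x=(\nu\rho_x+\rho p)_x+r_2\to0$ in $H^{-1}$.
\end{itemize}

Consider $D=\partial_t(\frac12\chi\rho^2)+\partial_x(\chi\psi(\rho))$ on the torus $(\R/T\mathbb Z)\times\T$. It is the sum of a sequence bounded in $L^1$ and the divergence of a field that tends to $0$ in $L^1$. The operator $\nabla\Delta^{-1}$ is compact on $L^1$, and $\nabla\Delta^{-1}\operatorname{div}$ is of weak type $(1,1)$. Hence $\nabla\Delta^{-1}D$ is precompact for convergence in measure. It is also bounded in $L^4$, since $D$ is the divergence of a bounded field. Thus $D$ is precompact in $H^{-1}$.

We can now apply the div--curl lemma to $(\rho,f(\rho))$ and $(\frac12\rho^2,\psi(\rho))$. It states that, for almost every $(t,x)$, the expression
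\[
(\lambda-\lambda')\big(\psi(\lambda)-\psi(\lambda')\big)-\tfrac12(\lambda^2-\lambda'^2)\big(f(\lambda)-f(\lambda')\big)
\]
has mean zero under two independent copies of the Young measure of a subsequence. This expression equals $-\frac16(\lambda-\lambda')^4$. So the Young measure is a Dirac mass, and $\rho\to\bar\rho$ in $L^2(E)$.

The limit is a weak solution of the inviscid problem \eqref{lwr}, with datum $\rho_0$. It satisfies $(\frac12\bar\rho^2)_t+\psi(\bar\rho)_x\le0$ in $(0,T)\times\R$. We use the following theorem \cite{DOW}: if a bounded weak solution of a scalar law with uniformly convex flux satisfies the inequality for one uniformly convex entropy in an open set, then its potential is a viscosity solution of the associated Hamilton--Jacobi equation there. A change of sign covers our concave flux.

The potential $\bar N=N_0-\int_0^tf(\bar\rho)\,ds$ is Lipschitz and equals $N_0$ initially. By uniqueness of viscosity solutions, $\bar N=N^0$, so $\bar\rho=\rho^0$. Since $\rho^{\nu}\to\rho^0$ in $L^2(E)$, (ii) follows. \qed

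\section{Proof of Theorem \ref{t:limits}}\label{a:limits}

\subsection*{(ii) implies (i)}
Every admissible pair satisfies
\begin{equation}\label{cost}
\frac d{dt}\int\rho\phi=\int\big(\rho r_1+\phi r_2-\tfrac12\rho p^2\big).
\end{equation}
Hence $p_n\to0$ in $L^2(E)$. Let $\bar F$ be a weak limit point of $f(\rho_n)$. Since $\mathcal K$ is closed and convex, $(\bar\rho,\bar F)\in\mathcal K$ a.e. As $\nu_n\to0$, passing to the limit in the definition of $r_2$ gives $\bar\rho_t+\bar F_x=0$, with datum $\rho_0$.

\subsection*{(i) implies (ii)}
Let $\bar N=N_0-\int_0^t\bar F\,ds$. This is a Lipschitz count with $(\bar N_x,-\bar N_t)=(\bar\rho,\bar F)$. Fix $\gamma>0$. We first construct counts within distance $\gamma$ of $\bar N$.

\emph{Step 1. Separation from $N^0$.} We have $\bar N_t+f(\bar N_x)\ge0$ a.e. Since $f$ is concave, mollification preserves this inequality. So $\bar N$ is a viscosity supersolution, and $\bar N\ge N^0$. The count
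\[
N^c(t,x)=N_0\big(x-(1-a-b)t\big)-abt
\]
also defines a relaxed flow. It satisfies
\[
N^c_t+f(N^c_x)\ge c_1:=\min_\T(\rho_0-a)(b-\rho_0)>0,
\]
so $N^c\ge N^0+c_1t$. Replace $\bar N$ by a convex combination of $\bar N$ and $N^c$ that moves it by at most $\gamma/2$. We may then assume that $\bar N\ge N^0+c_2t$, with $c_2>0$. Fix $0<\beta\le\min\{\gamma/10,c_2t_0/5\}$.

\emph{Step 2. Pyramids.} Take a partition $a=s_0<\dots<s_L=b$ with mesh $\delta$, and set $\pi(t,x)=\min_l\big(s_lx-f(s_l)t\big)$. Let $z,z'\in[0,T]\times\R$ and write $z-z'=(t,x)$. Then
\[
\bar N(z)-\bar N(z')\ge\min_{s\in[a,b]}\big(sx-f(s)t\big)\ge\pi(z-z')-T\delta^2 .
\]
The first inequality holds because $\mathcal K$ is the convex hull of the graph of $f$. The second holds because $f$ is within $\delta^2$ of its piecewise affine interpolant.

For small $\delta$ and a sufficiently fine $1$-periodic grid $\mathcal Z\subset[0,T]\times\R$, the function
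\[
P(z)=\sup_{z'\in\mathcal Z}\big(\bar N(z')+\pi(z-z')\big)
\]
therefore satisfies $|P-\bar N|\le\beta$. It is a supremum of minima of affine solutions $P_i$ of \eqref{hj}, which we list without repetition. For each slope, their constant terms form finitely many arithmetic progressions. Hence their graphs are locally finite.

\emph{Step 3. General position.} The function $N^0$ is smooth on $[0,t_0]\times\R$. By Sard's theorem, we can choose $\lambda\in(2\beta,3\beta)$ that is a regular value there of every $P_i-N^0$. For $0\le\nu\le h$ and small $h>0$, we smooth
\[
\hat N=\max\{N^\nu,P-\lambda\}
\]
on $[0,T]$, as in Lemma \ref{l:layers}. The resulting count satisfies $|N-\bar N|\le5\beta$. At $t=0$ we have $P-\lambda\le N_0-\beta$, so $N(0)=N_0$. For $t\ge t_0$ we have $P-\lambda\ge N^0+\beta$. So the index of $N^\nu$ belongs to $I$ only for $t<t_0$, where its derivatives are uniformly bounded and $|N^\nu-N^0|\le Ch$.

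We check the hypotheses of Lemma \ref{l:layers} with $A=1$. Consider the family formed by the $P_i-\lambda$ and the restriction of $N^0$ to $t\le t_0$. All their gradients lie on the parabola $\{(-f(s),s)\}$. Where two members agree, their gradients differ, by the choice of $\lambda$ or because they are distinct affine functions. Hence their $x$-derivatives differ. Where three members agree, their two differences have independent gradients, because three distinct points of a parabola are not collinear.

Only finitely many members matter in one period. By compactness, for small $h$, two members that are within $Ch$ of each other have densities separated by a fixed constant. This happens on a set whose time slices have measure $O(h)$. Three members are within $Ch$ of each other only at distance $O(h)$ from finitely many points. Since $\rho^\nu\to\rho^0$ uniformly on $[0,t_0]$, conditions (a)--(c) hold with $K$ depending on $\gamma$ but not on $h$ or $\nu$.

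By Lemma \ref{l:layers} and \eqref{crude}, for $\nu\le h\le h_\gamma$ we obtain an admissible pair with $r_2=0$ and $\rho(0)=\rho_0$. Its count is within $\gamma$ of the original $\bar N$, and for all $1\le q<\infty$,
\[
\|\phi\|_\infty\le C_\gamma h,\qquad\|r_1\|_{L^q}+\|\phi_x\|_{L^q}+\|G\|_{L^q}\le C_\gamma h^{1/q}.
\]

\emph{Step 4. Diagonal sequence.} Take $h_n=\max\{\nu_n,\eps_n^2\}$, so that $h_n/\eps_n\to0$. Let $\gamma_n\to0$ so slowly that, for large $n$,
\[
h_n\le h_{\gamma_n},\qquad C_{\gamma_n}\le\log(1/h_n),\qquad 3C_{\gamma_n}^2h_n\le\eps_n/2 .
\]
The counts $N_n$ converge uniformly to $\bar N$, so $\rho_n\rightharpoonup\bar\rho$. The bounds on the losses, the residuals and $\phi_n$ follow from Step 3.

If $\bar\rho$ is a weak solution, take $\bar F=f(\bar\rho)$. Then
\[
f(\rho_n)=\rho_nG_n-\partial_tN_n+\nu_n\partial_x\rho_n\longrightarrow f(\bar\rho)
\]
in distributions, and hence weakly in $L^2(E)$. Thus $\iint\rho_n^2\to\iint\bar\rho^2$, and the convergence is strong. Approximating each pair closely enough in $C^2$ by an admissible network pair completes the proof. \qed

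\subsection*{The case $\nu=0$ of Theorem \ref{t:lower}}
The count $N^c-c_1t/2$ has density and flux in a compact subset of the interior of $\mathcal K$. Adding $\theta t\sin2\pi x$, for small $\theta$, gives infinitely many relaxed flows. Choose one with $\bar\rho\ne\rho^0$. Theorem \ref{t:limits} gives admissible network pairs with $\Ls_n^\sharp\to0$ and
\[
\liminf_n\|\rho_n-\rho^0\|_{L^1(E)}\ge\|\bar\rho-\rho^0\|_{L^1(E)}>0 .
\]
This proves the remaining case. \qed

\section{Proof of Theorem \ref{t:sup}}\label{a:sup}

The lower bound is Lemma \ref{l:wave} with $k=\lfloor\eps^{-1/2}\rfloor$ and $\alpha=c'\eps$, for a small constant $c'$. We prove the upper bound.

At a spatial extremum of $\phi$, we have $\phi_t=r_1$. Hence $|\phi|\le(1+T)\eps$, and \eqref{cost} gives $\|p\|^2\le C\eps$.

Let $d(t)=\int\rho-M$, so that $|d|\le\eps$. Let $R=\int_0^x(r_2-d')\,dx'$. This function is periodic, and $\int_0^T\|R(t)\|_\infty dt\le2\eps$. Define a count by
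\[
N_x=\rho-d,\qquad N_t=\rho p-f(\rho)+R,\qquad N(0,0)=0 .
\]
The function $Z=N+\phi$ satisfies $|Z(0)-N_0|\le C\eps$. Adding the two equations gives
\[
Z_t+f(\rho+p)=r_1+R-\tfrac12p^2 .
\]
Since $Z_x=\rho+p-d$, it follows that
\[
-p^2-\ell(t)\le Z_t+f(Z_x)\le\ell(t)
\]
for a continuous $\ell\ge0$ with $\int_0^T\ell\,dt\le C\eps$. By comparison with the viscosity solution, $W:=Z-N^0\le C\eps$.

Almost everywhere, $W_t+(1-2\rho^0)W_x-W_x^2=Z_t+f(Z_x)$. Let $K=\|\rho_0'\|_\infty$. At each time, $\rho^0_x+K$ is a non-negative measure of mass $K$ on $\T$. Therefore
\[
\int(1-2\rho^0)W_x=2\langle\rho^0_x+K,W\rangle-2K\int W\le C\eps-2K\int W .
\]
Consequently,
\[
\frac d{dt}\int W-2K\int W\ge\int W_x^2-\int p^2-\ell(t)-C\eps .
\]
Multiply by $e^{-2Kt}$ and integrate in time. Since $W(T)\le C\eps$ and $W(0)\ge-C\eps$, we get $\|W_x\|^2\le C\eps$. Finally, $\rho-\rho^0=W_x-p+d$, so $\Err\le C\sqrt\eps$. \qed

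\end{document}
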